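\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hnu}{\hat{\nu}}
\newcommand{\dF}{d_{FGW}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\Poi}{\mathrm{Poi}}

\title{A Short Proof of the Fused Gromov-Wasserstein Accuracy\\ of Private Synthetic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private synthetic network is useful only if it resembles the network that it replaces. Wirth, Aminian and Reinert bound the expected fused Gromov-Wasserstein distance between the two for their generator PSGG. We give a short, elementary proof of this accuracy theorem. Our transport plan depends only on the sizes of the graphs, so linearity of expectation reduces the problem to a single pair of vertices. For equal expected sizes we obtain the original bound with its noise term halved. For unequal expected sizes the printed bound is false in general; we prove it with two corrections and show that both are needed. The same estimate compares the graph distributions without Stein's method.
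\end{abstract}

\tableofcontents

\section{Introduction}

Networks built from personal records often cannot be released. One can instead release a synthetic network, generated under differential privacy \citep{dwork2006}, and it then matters how much accuracy is lost. For data in a metric space, \citet{he2023} perturb the counts in the cells of a partition and project the result onto the probability measures. \citet{wirth2025} combine a variant of this mechanism with a random connection model. Their algorithm, PSGG, jointly generates a ``true'' and a synthetic attributed graph. Their main result, Theorem~4.1 there, bounds the expected fused Gromov-Wasserstein (FGW) distance between these graphs by three terms, which account for the partition, the noise and the difference in size.

The only earlier proof that we know of is the original one. It matches those vertices which the generator happened to place in a common cell. This transport plan depends on the random placement. The proof therefore conditions on the number of matched vertices, sums over its binomial law, inserts its second moment, and estimates the resulting expression in the sizes and the matching probability. A double Poisson series is needed at the end.

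This note departs from that analysis in three ways. First, we match vertex $i$ with vertex $i$, whether or not their cells agree. Given the sizes, the weights of the plan are then constants, and it is enough to bound the mean cost of two vertices. A union bound does this, and the number of vertices in common cells never appears. For equal expected sizes nothing more is needed. Second, the difference in size enters through one ratio, whose mean is that of a binomial proportion, so there is no series to evaluate. Third, the same inequality replaces the separate comparison of graph distributions in \citet{wirth2025}, which uses intermediate graphs and the Stein's method bounds of \citet{schuhmacher2024}.

We keep three elementary ingredients of the original proof: the triangle inequality for the projection, the Lipschitz estimate for a coupled edge, and Jensen's inequality. Coupling latent positions label by label, and then coupling the edges, is also not new; \citet{levin2019} do so for random dot product graphs of equal size. No result of these papers is assumed in our proof.

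For unequal expected sizes the printed theorem cannot be proved, because a ratio in it is inverted and one constant is too small. Section~\ref{ssec:accuracy} says exactly what holds instead. All numbering and all comments refer to the arXiv version of February 2025; we have not had access to the text of the conference version \citep{wirth2026}.

Section~\ref{sec:prem} fixes the distance and the private mechanism, and Section~\ref{sec:psgg} describes the generator. The results are stated in Section~\ref{sec:main}, and Section~\ref{sec:con} concludes. The appendices contain related work, the complete proof (Appendix~\ref{app:proof}) and the counterexamples.

\section{Preliminaries}\label{sec:prem}

Let $(\Omega,d_\Omega)$ be a metric space of finite diameter $D$, partitioned into cells $\Omega_1,\dots,\Omega_m$. The data are $x_1,\dots,x_n\in\Omega$, with empirical measure $\mu_{\mathcal X}$. We write $\mu_k=\mu_{\mathcal X}(\Omega_k)$ and $\mu=(\mu_1,\dots,\mu_m)$.

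\subsection{Fused Gromov-Wasserstein distance}

Let $G$ and $G'$ be graphs on $[N]$ and $[M]$, with vertex attributes $X_i\in\Omega$ and $Y_j\in\Omega$. Fix $C>0$ and distinct $s_0,s_1\in[0,C]$. The structure of a graph is recorded by $S_G(i,i)=0$ and, for $i\ne i'$, by $S_G(i,i')=s_1$ if $i$ and $i'$ are adjacent and $S_G(i,i')=s_0$ if not. Examples are the adjacency matrix and the shortest-path metric truncated at $2$. That the structure cost is determined edge by edge is implicit in the proof of \citet{wirth2025}, and their theorem fails without it (Example~\ref{ex:hop}).

For $\alpha\in[0,1]$ put
\[
c(i,j;i',j')=(1-\alpha)\,d_\Omega(X_i,Y_j)+\alpha\,|S_G(i,i')-S_{G'}(j,j')|.
\]
This cost is at most $C_\alpha:=(1-\alpha)D+\alpha C$. The FGW distance of \citet{vayer2020}, with exponents $p=q=1$ as in \citet{wirth2025}, is
\begin{equation}\label{eq:fgw}
\dF(G,G')=\min_\pi\sum_{i,j,i',j'}c(i,j;i',j')\,\pi_{ij}\,\pi_{i'j'}.
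\end{equation}
The minimum is over \emph{plans}, that is, nonnegative $N\times M$ matrices with row sums $1/N$ and column sums $1/M$. Graphs of Poisson size may have no vertices. We give two such graphs distance $0$, and put distance $C_\alpha$ if exactly one graph has no vertices. Any smaller value would also do for the upper bounds.

\subsection{The private measure}

The mechanism TV-PSMM of \citet{wirth2025} picks a point $y_k$ uniformly in each cell $\Omega_k$, independently of the data. It draws independent copies $\lambda_1,\dots,\lambda_m$ of a noise variable $\Lambda$ with $\E|\Lambda|<\infty$ and forms $\nu_k=\mu_k+\lambda_k/n$. It returns a probability vector $\hnu$ which minimizes $\|\nu-\hnu\|_1$, viewed as a measure on $\{y_1,\dots,y_m\}$. Ties may be broken arbitrarily. The law of $\Lambda$ determines the privacy level, but the accuracy bound involves only $\E|\Lambda|$.

\section{Private synthetic graph generation}\label{sec:psgg}

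\subsection{Graph model}

Let $\kappa:\Omega^2\to[0,1]$ be symmetric and $L_\kappa$-Lipschitz in each argument. The random connection model with expected size $a$ and attribute law $P$ has $\Poi(a)$ vertices, with independent attributes drawn from $P$. Given these, vertices with attributes $x$ and $x'$ are joined with probability $\kappa(x,x')$, independently over pairs. The ``true'' graph has parameters $(a,\mu_{\mathcal X})$ and the synthetic graph has parameters $(b,\hnu)$, where $a,b>0$.

\subsection{The generator with labelled vertices}

\citet[Algorithm~3]{wirth2025} perform one trial for each vertex of the smaller graph and record the counts per cell. We keep the index of the trial as a vertex label. This does not affect \eqref{eq:fgw}, which is invariant under relabelling.

\begin{algo}[PSGG]\label{alg}
Run TV-PSMM. Then, with fresh randomness at each step, build the ``true'' graph $G$ on $[N]$ and the synthetic graph $G'$ on $[M]$ as follows.
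\begin{description}
\item[Sizes] Draw independent $R\sim\Poi(a\wedge b)$ and $K\sim\Poi(|a-b|)$. Set $(N,M)=(R+K,R)$ if $a\ge b$, and $(N,M)=(R,R+K)$ otherwise.
\item[Common vertices] Independently for each $i\le R$: with probability $\mu_k\wedge\hnu_k$, for $k\in[m]$, place vertex $i$ of both graphs in $\Omega_k$ and call $i$ \emph{common}. With the remaining probability $\tau=1-\sum_k\mu_k\wedge\hnu_k$, the label $i$ is not common.
\item[Other vertices] Draw the remaining cells independently. For a label $i\le R$ that is not common, use $(\mu-\hnu)_+/\tau$ in $G$ and $(\hnu-\mu)_+/\tau$ in $G'$. For $i>R$, use $\mu$ in $G$ and $\hnu$ in $G'$.
\item[Attributes] A vertex of $G$ in $\Omega_k$ receives a uniformly chosen data point of that cell. A vertex of $G'$ in $\Omega_k$ receives $y_k$.
\item[Edges] Draw independent uniform variables $U_{ii'}$ on $[0,1]$, one for each unordered pair of distinct labels. Join $i$ and $i'$ in $G$ if $U_{ii'}<\kappa(X_i,X_{i'})$, and in $G'$ if $U_{ii'}<\kappa(Y_i,Y_{i'})$.
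\end{description}
\end{algo}

Since $\mu_k\wedge\hnu_k+(\mu_k-\hnu_k)_+=\mu_k$, the attributes of $G$ are independent with law $\mu_{\mathcal X}$. In the same way, given the private measure, those of $G'$ are independent with law $\hnu$. Hence both graphs follow the model above.

\begin{remark}\label{rem:versions}
The pseudocode and the proofs in \citet{wirth2025} differ at two points. Our theorem covers both versions of each.
\begin{enumerate}
\item[(a)] The pseudocode draws all non-common vertices from $\mu$ and $\hnu$. The proof of Theorem~3.1 there uses the residual laws, as we do, and these are needed for the marginals. Our accuracy proof does not depend on where the non-common vertices lie.
\item[(b)] Between two common labels, the pseudocode prescribes the maximal coupling of the two edge indicators, which is the coupling produced by $U_{ii'}$. For the other edges it prescribes only the marginals, while the accuracy proof there treats them as maximally coupled too. Algorithm~\ref{alg} couples them in this way whenever both labels occur in both graphs.
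\end{enumerate}
\end{remark}

\section{Theoretical guarantees on utility}\label{sec:main}

The three sources of error are measured by
\[
\delta=\max_{k\in[m]}\diam(\Omega_k),\qquad \eta=\frac mn\,\E|\Lambda|,\qquad \rho=\frac{a\wedge b}{a\vee b}.
\]
We use the constants of \citet{wirth2025},
\[
\tilde C_1=1-\alpha+2\alpha CL_\kappa,\qquad \tilde C_2=(1-\alpha)D+\alpha C\min\{1,2L_\kappa D\}.
\]
Note that $\tilde C_2\le C_\alpha$, with equality if $\alpha=0$ or $2L_\kappa D\ge1$. Equality holds in all numerical examples of that paper.

\subsection{Accuracy of the generator}\label{ssec:accuracy}

\begin{theorem}\label{thm:main}
Let $G$ and $G'$ be generated by Algorithm~\ref{alg}, with either rule in Remark~\ref{rem:versions}(a). Then for all $a,b>0$,
\begin{equation}\label{eq:main}
\E\,\dF(G,G')\le\rho^2B+(1-\rho^2)\,C_\alpha,\qquad\text{where }B=\min\{\tilde C_1\delta+2\tilde C_2\eta,\;C_\alpha\}.
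\end{equation}
If the edges with a non-common endpoint are coupled in any other way, for instance independently, then \eqref{eq:main} holds with $C_\alpha$ in place of $\tilde C_2$.
\end{theorem}

\noindent\textbf{Sketch of the proof of Theorem~\ref{thm:main}.}
Two given labels in $[R]$ are both common except with probability at most $2\eta$, so matching them with themselves has mean cost at most $B$. Under the plan that matches equal labels, such terms have total weight $V^2$ in \eqref{eq:fgw}, where $V=R/(R+K)$. Finally $\E V^2\ge\rho^2$. Appendix~\ref{app:proof} gives the details.
\medskip

To compare \eqref{eq:main} with the original statement, put
\[
\Phi(r)=\tilde C_1\delta\,r+4\tilde C_2\eta+\tilde C_2(1-r^2).
\]
\citet[Theorem~4.1]{wirth2025} assert that $\E\,\dF(G,G')\le\Phi(r_0)$, where $r_0=1$ if $a=b$, and otherwise
\[
r_0=\Big(1+\frac{a\wedge b}{|a-b|}\Big)^{-1}=1-\rho.
\]
In their proof $r_0$ arises as the solution of $r=\frac{a\wedge b}{|a-b|}(1-r)$. That solution is $\rho$, so the intended bound is $\Phi(\rho)$.

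\begin{corollary}\label{cor:original}
For every $r\in[0,\rho]$, the graphs of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:r}
\E\,\dF(G,G')\le\tilde C_1\delta\,r+2\tilde C_2\eta+C_\alpha(1-r^2).
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] If $a=b$, the printed bound $\Phi(r_0)$ holds, even with $2$ in place of $4$.
\item[(ii)] For all $a,b$, the intended bound $\Phi(\rho)$ holds with $C_\alpha$ in its last term.
\item[(iii)] If $\tilde C_2=C_\alpha$, then $\Phi(\rho)$ holds unchanged for all $a,b$, and the printed bound holds whenever $\rho\ge1/2$. This is so for every version of the generator in Remark~\ref{rem:versions}.
\end{enumerate}
\end{corollary}

Both changes in (ii) are forced. Example~\ref{ex:ratio} shows that $1-\rho$ cannot stand in place of $\rho$ for all $a,b$. Example~\ref{ex:const} shows that $\tilde C_2$ cannot stand in place of $C_\alpha$, either in the last term or in the last sentence of Theorem~\ref{thm:main}.

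\subsection{Bounds on the distance between the graph distributions}

Let $d_{\mathcal F}$ be the supremum of $|\E f(G)-\E f(G')|$ over all $f$ that are $1$-Lipschitz for $\dF$. It depends only on the two graph distributions. As $|f(G)-f(G')|\le\dF(G,G')$, we obtain the following at once.

\begin{corollary}\label{cor:dist}
The ``true'' and the synthetic graph distributions satisfy
\[
d_{\mathcal F}\le(1-\alpha)\delta+C_\alpha(1-\rho^2)+2\tilde C_2\eta+2\alpha CL_\kappa\delta.
\]
\end{corollary}

With $s=a\wedge b$, the bound obtained by Stein's method in \citet[Theorem~4.4]{wirth2025} reads
\begin{equation}\label{eq:stein}
(1+r_0)(1-\alpha)\delta+\tilde C_2(1-r_0^2)+2C_\alpha\,g_V(s)\,\frac{\mathrm{Leb}(\Omega)}{n}\,\E|\Lambda|+2\alpha CL_\kappa\,g_E(s)\,\delta^3,
\end{equation}
where $g_V(s)=\min\{s,\,1+(1-e^{-s})\log^+s\}$ and $g_E(s)=\min\{s^2,\,2s-\frac32-(s-1)e^{-s}\}$.

This bound fails even for $a=b$ (Example~\ref{ex:stein}). Its derivation takes $s\mu_k$ as the Lebesgue intensity on $\Omega_k$, where $s\mu_k/\mathrm{Leb}(\Omega_k)$ is needed. With that normalization the cell volumes cancel, so that $\mathrm{Leb}(\Omega)$ becomes $m$ and $\delta^3$ becomes $\delta$. Make these replacements in \eqref{eq:stein}, and replace $r_0$ by $\rho$ and $\tilde C_2$ by $C_\alpha$ as before. For $s\ge3/2$ we have $g_V(s)\ge1$ and $g_E(s)\ge1$, so Corollary~\ref{cor:dist} implies the repaired bound term by term. We claim no such comparison for $s<3/2$.

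\subsection{Choice of parameters}

Let $a=b$, and divide $\Omega=[0,1]^d$, with the maximum norm, into $m=h^d$ equal cubes. For discrete Laplacian noise, $\Prob(\Lambda=z)\propto e^{-\epsilon|z|}$ on $\mathbb Z$, we have $\E|\Lambda|=1/\sinh\epsilon\le1/\epsilon$. If $\epsilon n\ge1$ and $h=\lfloor(\epsilon n)^{1/(d+1)}\rfloor$, then
\[
d_{\mathcal F}\le\E\,\dF(G,G')\le\frac{\tilde C_1}{h}+\frac{2\tilde C_2h^d}{\epsilon n}\le2(\tilde C_1+\tilde C_2)\,(\epsilon n)^{-1/(d+1)}.
\]
When no rounding is needed the constant is $\tilde C_1+2\tilde C_2$, as in \citet[Section~4.3]{wirth2025}. The bound holds for every expected size $a$.

\section{Conclusion and Future Work}\label{sec:con}

Once the transport plan is fixed before the attributes are drawn, the accuracy of PSGG follows from an estimate for two vertices and the mean of a binomial proportion. The argument relies on a structure cost that is determined edge by edge. It would be interesting to find conditions on $\kappa$ under which a similar bound holds for the full shortest-path metric.

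\appendix

\section{Further related work}

\textbf{Couplings and transport plans.} The maximal coupling of two discrete laws and the coupling of Bernoulli variables through one uniform variable are classical; see \citet{lindvall1992}. \citet{vayer2020} bound the FGW distance by a Wasserstein distance when both structures lie in one metric space. The plan in Step~2 below is the usual one between uniform measures on nested sets; the corresponding Wasserstein bound is Lemma~4.10 of \citet{he2023}.

\section{Proofs for Section~\ref{sec:main}}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Steps 1 and 2 we condition on the sizes $(N,M)$, which are independent of the private measure.

\medskip\noindent\textit{Step 1: The cost of two labels.}
Since $\mu$ is a probability vector, the choice of $\hnu$ gives $\|\nu-\hnu\|_1\le\|\nu-\mu\|_1$. Hence
\begin{equation}\label{eq:tau}
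\tau=\tfrac12\|\mu-\hnu\|_1\le\|\mu-\nu\|_1=\frac1n\sum_{k=1}^m|\lambda_k|.
\end{equation}
So each label in $[R]$ fails to be common with probability $\E\tau\le\eta$.

Fix $i,i'\in[R]$, possibly equal, and condition for a moment on everything drawn before the edges. Suppose that $d_\Omega(X_i,Y_i)\le t$ and $d_\Omega(X_{i'},Y_{i'})\le t$. Then $\kappa(X_i,X_{i'})$ and $\kappa(Y_i,Y_{i'})$ differ by at most $\min\{1,2L_\kappa t\}$. We have $S_G(i,i')=S_{G'}(i,i')$ unless $i\ne i'$ and $U_{ii'}$ falls between these two numbers. The conditional mean of $c(i,i;i',i')$ is therefore at most
\[
\omega(t)=(1-\alpha)t+\alpha C\min\{1,2L_\kappa t\}.
\]
We may always take $t=D$, and $\omega(D)=\tilde C_2$. If both labels are common we may take $t=\delta$, and $\omega(\delta)\le\tilde C_1\delta$. Both are common except with probability at most $2\eta$. Together with $c\le C_\alpha$, this gives
\begin{equation}\label{eq:pair}
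\E\big[c(i,i;i',i')\mid N,M\big]\le\min\{\tilde C_1\delta+2\eta\,\tilde C_2,\;C_\alpha\}=B.
\end{equation}
If the edges with a non-common endpoint are coupled differently, use $c\le C_\alpha$ instead of the bound $\omega(D)$. This gives \eqref{eq:pair} with $C_\alpha$ in place of $\tilde C_2$.

\medskip\noindent\textit{Step 2: A plan that depends only on the sizes.}
Let $V=R/(R+K)$, with $V=1$ if $R+K=0$. Suppose that $N\ge M=R\ge1$; the case $M\ge N\ge1$ is symmetric. Set
\[
\pi_{ij}=\frac{\mathbf 1\{i=j\}}{N}\quad\text{for }i\le M,\qquad\qquad\pi_{ij}=\frac1{NM}\quad\text{for }i>M.
\]
The rows sum to $1/N$ and the columns to $1/N+(N-M)/(NM)=1/M$, so $\pi$ is a plan. In \eqref{eq:fgw} it gives the terms $c(i,i;i',i')$ total weight $V^2$. Every other cost is at most $C_\alpha$. By \eqref{eq:pair} and linearity of expectation,
\begin{equation}\label{eq:cond}
\E\big[\dF(G,G')\mid N,M\big]\le V^2B+(1-V^2)\,C_\alpha.
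\end{equation}
This also holds if $R=0$: then either $V=0$, or neither graph has vertices and the distance is $0$.

\medskip\noindent\textit{Step 3: The sizes.}
As $R$ and $K$ are independent Poisson variables, $R$ is binomial with parameters $R+K$ and $\rho$ given their sum. So $V$ has conditional mean $\rho$ when the sum is positive, and $V=1$ otherwise. Thus $\E V^2\ge(\E V)^2\ge\rho^2$. Since $B\le C_\alpha$, taking expectations in \eqref{eq:cond} proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Since $B\le C_\alpha$, the right side of \eqref{eq:main} does not decrease when $\rho$ is replaced by $r\le\rho$. Now $r^2\le r\le1$ gives \eqref{eq:r}. Take $r=\rho$ for (i), (ii) and the first claim in (iii). For the second claim with $a\ne b$, take $r=1-\rho$, which is at most $\rho$ when $\rho\ge1/2$. If $\tilde C_2=C_\alpha$, Theorem~\ref{thm:main} gives the same bound for all versions of the generator.
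\end{proof}

\begin{remark}
For exponents $p,q\ge1$ the cost is $\big((1-\alpha)d_\Omega^{\,q}+\alpha|S_G-S_{G'}|^q\big)^p$. Step~1 then holds with $\omega(t)=(1-u)A^p+u(A+\alpha C^q)^p$, where $A=(1-\alpha)t^q$ and $u=\min\{1,2L_\kappa t\}$. So \eqref{eq:main} bounds the expected minimal cost once $\tilde C_1\delta$, $\tilde C_2$ and $C_\alpha$ are replaced by $\omega(\delta)$, $\omega(D)$ and $((1-\alpha)D^q+\alpha C^q)^p$.
\end{remark}

\section{Counterexamples for Section~\ref{sec:main}}

These examples justify the corrections and are not used in the proof. Write $\bar S(G)=N^{-2}\sum_{i,i'}S_G(i,i')$, with $\bar S(G)=0$ if $N=0$. For $\alpha=1$, moving the absolute value outside the sum in \eqref{eq:fgw} gives
\begin{equation}\label{eq:lower}
\dF(G,G')\ge|\bar S(G)-\bar S(G')|.
\end{equation}

\begin{example}[The ratio]\label{ex:ratio}
Let $\alpha=0$ and $\Omega=\{0,1\}$, with singleton cells and half of the data in each. Let $a>b=1$. Then $\delta=0$ and $\tilde C_2=C_\alpha=1$, so
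\[
\Phi(r_0)=8\,\E|\Lambda|/n+1-(1-1/a)^2\to0\qquad\text{as }a,n\to\infty.
\]
With probability $1/e$ we have $M=1$. The distance is then the proportion of vertices of $G$ whose attribute differs from $Y_1$. The attributes of the last $K$ vertices of $G$ are fair coins, independent of $Y_1$. Hence $\E\,\dF(G,G')\ge\frac1{2e}\E\frac K{1+K}$, which tends to $\frac1{2e}$.
\end{example}

\begin{example}[The constant]\label{ex:const}
Let $\alpha=1$, $\kappa\equiv1/2$ and $L_\kappa=0$, so that $\Phi\equiv0$. If $a>b$, then with positive probability $N=2$, $M=1$ and $S_G(1,2)>0$. The distance is then positive by \eqref{eq:lower}.

Now let $a=b$, suppose that $\Prob(\hnu\ne\mu)>0$, and draw the edges with a non-common endpoint independently in the two graphs. With positive probability $N=M=2$, label $1$ is not common, and exactly one graph has an edge. The distance is then at least $|s_0-s_1|/2>0$.
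\end{example}

\begin{example}[The bound \eqref{eq:stein}]\label{ex:stein}
Let $\alpha=C=1$ and let $S_G$ be the adjacency matrix. Divide $\Omega=[0,1]$ into $m\ge8$ intervals of length $\delta$, and put all data at $0\in\Omega_1$. Take $\kappa(x,y)=(x+y)/2$, $L_\kappa=1/2$ and $a=b=2$. Then $G$ has no edges, and $\hnu_1=1-\tau\to1$ in mean as $n\to\infty$, by \eqref{eq:tau}. By \eqref{eq:lower}, $\bar S$ is an admissible test function, so
\[
d_{\mathcal F}\ge\E\,\bar S(G')\ge\tfrac12\,\Prob(M=2)\,\E[\hnu_1^2\,y_1]\to\frac{\delta}{2e^2}.
\]
The limit of \eqref{eq:stein} is at most $4\delta^3$, which is smaller because $m^2>8e^2$.
\end{example}

\begin{example}[Path distances]\label{ex:hop}
Keep $\alpha$, the partition, the data and $\kappa$ from Example~\ref{ex:stein}, and take $\Lambda\equiv0$. Let $S_G$ now be the shortest-path metric truncated at $C=3$. Then $G$ has no edges, while given $y_1$ the graph $G'$ is an Erd\H{o}s--R\'enyi graph with edge probability $y_1>0$. As $a=b\to\infty$, its diameter is at most $2$ with probability tending to one. By \eqref{eq:lower}, $\liminf\E\,\dF(G,G')\ge1$, whereas $\Phi(1)=3/m<1$.
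\end{example}

\end{document}
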